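# Sharp Degree Requirements for the Point-wise Maximum Approach to Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best lower bound on the optimal value function that the point-wise maximum approach to approximate dynamic programming can certify when the number of functions is unlimited. We consider nonlinear stochastic systems sampled with period $h$, approximate value functions of degree $d\ge2$, and S-procedure multipliers of degree $r$. Under smoothness and non-degeneracy conditions, we prove that the remaining gap is of exact order
$$\min\{1,\;h+\sqrt h/r\}^{\lfloor d/2\rfloor-1}.$$
Constant multipliers therefore leave a gap at every degree, and quadratic or cubic functions leave a gap for every choice of multipliers. In contrast, quartic functions with affine multipliers close the gap as $h\to0$ for all problems with Lipschitz data on a box. For deterministic systems the corresponding threshold is quadratic functions with affine multipliers. For polynomial problems with affine inputs and convex quadratic input cost, convergence is achieved with linear matrix inequalities of fixed size.

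## I. Introduction

Stochastic optimal control (SOC) problems over continuous spaces are nearly always solved approximately, and a designer who has found a policy needs to know how much better another could be. A lower bound on the optimal value function provides this information. The linear programming (LP) approach to approximate dynamic programming (ADP) [2], [3] finds such a bound by searching a finite dimensional space for a function that satisfies the Bellman inequality. The iterated Bellman inequality [4] searches instead for a cycle of functions.

Beuchat, Warrington and Lygeros [1], [5] require only that the point-wise maximum of a family of functions satisfies the Bellman inequality. Two steps make this computable. Jensen's inequality moves the maximum outside the expectation, and the S-procedure then replaces it by a weighted average. The weights, or multipliers, are constants, although it is remarked in [1, Appendix A] that they could depend on the state and input. The algorithm of [1] adds one function at a time and is proved to terminate, but the quality of its limit is left open. Suppose that arbitrarily many functions are allowed and that they are chosen ideally. How much is lost in these two steps, and what are the smallest degrees for which the loss can vanish?

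Existing guarantees use other mechanisms. Moment and sum-of-squares (SOS) hierarchies converge as the degree grows [6], at rates studied in [7], [8]. Moment dual dynamic programming [9] uses a point-wise maximum of polynomials, and its convergence to the true value also lets the degree grow. The method of [10] tightens bounds at fixed degree by partitioning the state space and imposing each inequality only on its own cell. For deterministic problems, generalized dual dynamic programming [11] removes the Bellman error at chosen points under strong duality, and max-plus methods [12], [13] have error estimates for maxima of quadratics. Graph-coupled Bellman inequalities give upper bounds for switched systems [14]. To our knowledge, no earlier result determines the gap at fixed degree, or the effect of the multiplier degree on it.

We answer the question for sampled systems. The contributions are:

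- We construct explicit families of polynomials and multipliers that approximate any smooth solution of the Bellman inequality at the rate stated in the abstract.
- We prove a matching lower bound on the gap. It holds for each non-degenerate problem, and for any number of functions, state relevance weightings and refinement steps.
- We identify the smallest degrees that give convergence for all Lipschitz problems. For a class of polynomial problems we show that linear matrix inequalities (LMIs) of fixed size suffice.

Section II formulates the problem. Section III presents the results, and Section IV gives examples. The longer proofs are in the appendices.

## II. Dynamic Programming (DP) Formulation

### A. Stochastic Optimal Control Formulation and Assumptions

Let $\mathcal X=[-1,1]^n$ and $\mathcal U=[-1,1]^m$. The state evolves as $x_{t+1}=g(x_t,u_t,\xi_t)$, where
$$g(x,u,\xi)=x+hf(x,u)+\sqrt h\,\sigma(x,u)\,\xi .\tag{1}$$
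The stage cost is $h\ell(x,u)$ and the discount factor is $\gamma=1-\beta h$, with $\beta>0$ and $0<h\le\min\{1/4,1/(2\beta)\}$.

**Assumption 2.1.** The functions $f$, $\sigma$ and $\ell$ are bounded by $L$ and are $L$-Lipschitz, and $\ell\ge0$. The $\xi_t\in\mathbb R^n$ are independent, identically distributed and bounded, with zero mean and identity covariance. The successor state (1) always lies in $\mathcal X$. The functions $f,\sigma,\ell$ may depend on $h$, but $L$, $\beta$ and the law of $\xi$ do not.

This assumption is in force throughout. Define
$$(\mathcal T_uV)(x)=h\ell(x,u)+\gamma\,\mathbb E\,V(g(x,u,\xi)).\tag{2}$$
The value function $V^*$ is the bounded solution of $V^*=\min_u\mathcal T_uV^*$, and $0\le V^*\le L/\beta$. A bounded Borel function $w$ is a *subsolution* if $w\le\mathcal T_uw$ for all $u$. It is a *supersolution for a policy* $\pi$ if $w(x)\ge(\mathcal T_{\pi(x)}w)(x)$ for all $x$. Subsolutions lie below $V^*$ and supersolutions lie above it.

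We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the maximum norm of a vector, and $\|\cdot\|_{\rm c}$ for the largest absolute coefficient of a polynomial. Positive constants $c$ and $C$ may depend on $n,m,d,L,\beta$ and the law of $\xi$. They never depend on $h$, $r$ or the number of functions.

### B. Point-wise Maximum Formulation of DP

**Definition 2.2.** A *$(d,r)$-certificate* is a finite family of polynomials $V_1,\dots,V_J$ of degree at most $d$ such that, on $\mathcal X\times\mathcal U$,
$$V_j(x)\le h\ell(x,u)+\gamma\sum_{k=1}^J\lambda_{jk}(x,u)\,\mathbb E\,V_k(g(x,u,\xi)),\qquad j=1,\dots,J.\tag{3}$$
The multipliers $\lambda_{jk}$ are polynomials of degree at most $r$, are non-negative on $\mathcal X\times\mathcal U$, and satisfy $\sum_k\lambda_{jk}=1$. For $r=\infty$ they may be Borel functions.

This restates the S-procedure condition of [1, Appendix A]. That condition must hold for every value of an epigraph variable, which forces its multipliers to sum to at most $\gamma$. We have divided them by $\gamma$ and given any remaining weight to the zero function, which is admissible because $\ell\ge0$.

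The case $r=\infty$ is the condition obtained from Jensen's inequality alone. The LP approach and the iterated Bellman inequality produce $(d,0)$-certificates. So does every run of [1, Algorithm 2] that starts from one and uses the constant multipliers of that paper.

By (3), the function $V_{\rm PWM}=\max_jV_j$ is a subsolution. The best bound that can be certified, and its gap, are
$$V_{d,r}(x)=\sup_{(d,r)\text{-certificates}}V_{\rm PWM}(x),\qquad \Delta_{d,r}=\sup_{x\in\mathcal X}\big(V^*(x)-V_{d,r}(x)\big).$$

## III. Approximate Dynamic Programming (ADP)

This section shows that the gap is governed by
$$\tau=\min\{1,\;h+\sqrt h/r\},$$
with $\tau=1$ for $r=0$ and $\tau=h$ for $r=\infty$.

The intuition is to read $\lambda_{jk}(x,u)$ as the transition probabilities of an index that tries to follow the state. The state moves by about $\sqrt h$ per step, and multipliers of degree $r$ reveal at most order $r^2$ units of Fisher information about it per step. The best mean square tracking error is then of order $\tau$. A polynomial lower bound of even degree $D$ is in error by about $|y|^D$ at distance $y$ from its point of contact. Diffusion incurs a loss equal to the second derivative of this error, which is of order $\tau^{D/2-1}$.

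### A. Bounds That Can Be Certified

**Theorem 3.1.** Let $D\ge2$ be even, let $1\le r\le\infty$, and let $w$ be a subsolution with $\|w\|_{C^{D+1}(\mathcal X)}\le W$. There is a $(D,r)$-certificate with
$$V_{\rm PWM}\ge w-CW\tau^{D/2-1}\quad\text{on }\mathcal X.$$
It has at most $(2h^{-1/2}+3)^n$ functions. Each has at most $2n+1$ non-zero multipliers, and these do not depend on $u$.

If $\sigma=0$ and $D=2$, there is also a $(2,1)$-certificate with $V_{\rm PWM}\ge w-CWh^{1/3}$.

*Proof:* See Appendix A.

The functions are penalized Taylor polynomials of $w$, similar to max-plus basis functions [12]. The multipliers form a random walk on a grid, as in Markov chain approximations [15] and finite-memory estimators [16]. Here the walk follows the state, and each inequality holds on all of $\mathcal X\times\mathcal U$.

### B. Bounds That Cannot Be Certified

A polynomial value function of degree at most $d$ is its own certificate, so a converse needs a non-degeneracy condition. Let $B(x,R)$ denote a closed Euclidean ball.

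**Assumption 3.2.** The disturbance $\xi$ has a density, and $w$ is a supersolution for a policy $\pi$. There are $a,R>0$ independent of $h$, a unit vector $v$, and a ball $B=B(\bar x,2R)\subset\mathcal X$ on which:

(a) $\|w\|_{C^{d+1}(B)}\le1/a$ and $\partial_v^{d+1}w\le-a$;

(b) the least singular value of $\sigma(x,\pi(x))$ is at least $a$;

(c) each function $\arccos\pi_i$ is $(1/a)$-Lipschitz.

For even $d$, any fixed smooth $w$ that is not a polynomial of degree at most $d$ satisfies (a) on some ball, after reversing $v$ if necessary. Condition (c) holds for a Lipschitz policy if each component is either saturated throughout $B$ or bounded away from $\pm1$.

**Theorem 3.3.** Let $d\ge2$ and let Assumption 3.2 hold. There are $c,h_1>0$, which may also depend on $a$ and $R$, such that for all $h\le h_1$ and all $0\le r\le\infty$,
$$V_{d,r}\le w-c\,\tau^{\lfloor d/2\rfloor-1}\quad\text{on }B(\bar x,R/2).$$

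*Proof:* See Appendix B.

**Corollary 3.4.** Let $d\ge2$. Suppose that $V^*$ is bounded in $C^{d+1}(\mathcal X)$ uniformly in $h$, and that Assumption 3.2 holds for $w=V^*$ and an optimal policy. Then, for all small $h$ and uniformly in $0\le r\le\infty$,
$$\Delta_{d,r}\asymp\min\{1,\;h+\sqrt h/r\}^{\lfloor d/2\rfloor-1}.\tag{4}$$

*Proof:* The lower bound is Theorem 3.3. For $r\ge1$ the upper bound is Theorem 3.1 with $D=2\lfloor d/2\rfloor$. For $r=0$, use the zero function. ∎

The lower bound holds on a whole ball. Hence (4) is also the order of the gap integrated against any fixed initial state distribution that gives $B(\bar x,R/2)$ positive mass. The first cases are as follows.

| Degree of the functions | Constant multipliers | Fixed $r\ge1$ | $r\ge h^{-1/2}$, or Jensen only |
|---|---|---|---|
| $d=2,3$ | $1$ | $1$ | $1$ |
| $d=4,5$ | $1$ | $h^{1/2}$ | $h$ |
| $d=6,7$ | $1$ | $h$ | $h^2$ |

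### C. The Smallest Degrees That Give Convergence

Value functions need not be smooth. The threshold visible in the table holds nevertheless.

**Theorem 3.5.** Fix $d$ and $r$.

(i) The gap $\Delta_{d,r}$ tends to zero as $h\to0$ for every problem satisfying Assumption 2.1 if and only if $d\ge4$ and $r\ge1$.

(ii) It tends to zero for every such problem with $\sigma=0$ if and only if $d\ge2$ and $r\ge1$.

In both positive cases $\Delta_{d,r}\le Ch^\vartheta$, where $\vartheta>0$ depends only on $L$ and $\beta$.

*Proof:* See Appendix C for sufficiency and Section IV for necessity.

So far (3) has been imposed exactly. Passing to SOS conditions could in principle bring back a growing degree, and the next result excludes this for a standard class of problems. With $\zeta=(x,u)$, let $\mathcal Q_k$ be the set of polynomials $s_0+\sum_i(1-\zeta_i^2)s_i$ in which every $s_i$ is SOS and every term has degree at most $k$.

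**Proposition 3.6.** Let $f,\sigma,\ell$ be polynomials of degree at most $p$, where $p\ge1$. Suppose that $f$ is affine in $u$, that $\sigma$ does not depend on $u$, and that $\ell$ is a convex quadratic in $u$ for each $x\in\mathcal X$. For every $\varepsilon>0$ and all small $h$, there is a $(4,1)$-certificate with $V_{\rm PWM}\ge V^*-\varepsilon$ for which the slack of every inequality (3) lies in $\mathcal Q_{8p}$. If $\sigma=0$, a $(2,1)$-certificate suffices.

*Proof:* See Appendix C.

Each inequality is thus certified by $n+m+1$ LMIs whose size does not depend on $\varepsilon$ or $h$. Convergence through many low-degree steps has a precedent in the successive convex relaxations of static optimization [17].

### D. Discussion and Extensions

Inequality (3) is bilinear in the functions and multipliers, but it is linear once the functions on the right are fixed. The scheme of [1], which adds one function at a time, therefore remains convex with polynomial multipliers. With sufficiently varied weightings it attains $V_{d,r}$.

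Let $d\ge1$ and $r<\infty$. Let $\mathcal M$ be the compact convex set of moment vectors, up to degree $d$, of probability measures on $\mathcal X$. For $\mu\in\mathcal M$, write $\langle V,\mu\rangle$ for the corresponding integral. Starting from $\mathcal A_0=\{0\}$, form $\mathcal A_i$ by adding a maximizer of $\langle V,\mu_i\rangle$. The maximization is over $V$ and its multipliers, subject to (3) with $V$ on the left and $\mathcal A_{i-1}$ on the right.

**Proposition 3.7.** If the $\mu_i$ form a dense subset of the relative interior of $\mathcal M$, then $\max_{V\in\mathcal A_i}V$ increases point-wise to $V_{d,r}$.

*Proof:* Maximizers exist because the multipliers range over a compact set, every feasible $V$ is at most $L/\beta$, and $\mu_i$ is interior. Each $\mathcal A_i$ is a certificate, so the limit is at most $V_{d,r}$.

Set $F_i(\mu)=\max_{V\in\mathcal A_i}\langle V,\mu\rangle$ and $F=\sup_iF_i$, which is bounded and convex. Fix a certificate $\{U_j\}$ and let $\theta=\sup_{j,\mu}(\langle U_j,\mu\rangle-F(\mu))$. Take $\theta'>\theta$. By compactness there is an $i$ such that $\langle U_j,\cdot\rangle-\theta'<F_i$ on $\mathcal M$ for all $j$. By the minimax theorem, each $U_j-\theta'$ lies below a convex combination of $\mathcal A_i$ on $\mathcal X$.

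Substituting these combinations into (3) preserves the multiplier degree. It shows that $U_j-\gamma\theta'$ is feasible at every later step. Thus $F\ge\langle U_j,\cdot\rangle-\gamma\theta'$ on a dense subset of the relative interior. This extends to the relative interior by continuity, and to the boundary by convexity. Hence $\theta\le\gamma\theta'$ for all $\theta'>\theta$, and so $\theta\le0$. Evaluating at Dirac measures completes the proof. ∎

We note the limits of these results. The rates and Proposition 3.7 concern exact non-negativity in (3). For SOS certificates the lower bound carries over, but Proposition 3.6 gives only convergence. We do not claim that the number of functions or the deterministic exponent $1/3$ is optimal. Boundedness of $\mathcal X$ matters, since polynomial multipliers that are bounded on $\mathbb R^n$ cannot depend on $x$.

## IV. Examples

We take $n=m=1$, let $\xi$ be uniform on $[-\sqrt3,\sqrt3]$, and set
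$$g(x,u,\xi)=x+(1-x^2)\big(hu+\sqrt h\,\xi\big).\tag{5}$$
For $h\le1/16$ we have $|hu+\sqrt h\xi|\le1/2$, so $\mathcal X$ is invariant.

### A. One Problem That Attains Every Rate

Let $w(x)=c_0-e^x$ and
$$\ell(x,u)=u^2+h^{-1}\big(w(x)-\gamma\,\mathbb E\,w(g(x,u,\xi))\big).$$
Taylor's formula shows that $\ell$ is bounded and Lipschitz uniformly in $h$, and that $\ell\ge0$ for large $c_0$. Since $\mathcal T_uw=w+hu^2$, we have $V^*=w$, and $\pi=0$ is optimal.

Assumption 3.2 holds for every $d$, with $\bar x=0$, $R=1/4$ and $v=1$. Therefore (4) holds for all $d\ge2$ and all $r$. This proves necessity in Theorem 3.5(i). For a given $d$, the choice $w=c_0-x^{d+1}$ gives the same conclusion with polynomial data.

### B. A Polynomial Problem with a Fixed Cost

Let $w(x)=c_0-x^5/5$ with $c_0$ large, and take
$$\ell(x,u)=u^2+\beta w(x)+(1-x^2)^2\big(x^8/4+2x^3\big),\qquad \pi(x)=\tfrac12(1-x^2)x^4 .$$
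This cost does not depend on $h$, and Proposition 3.6 applies. Because $\xi$ is symmetric, expansion gives
$$\mathcal T_uw=w+h\,(u-\pi(x))^2+O(h^2).$$
Thus $w-Ch$ is a subsolution and $w+Ch$ is a supersolution for $\pi$. Theorems 3.1 and 3.3 give
$$\Delta_{4,0}\asymp1,\qquad\Delta_{4,1}\asymp\sqrt h .$$
With the same quartic basis, changing from constant to affine multipliers turns a persistent gap into a vanishing one.

### C. A Deterministic Problem

Remove $\xi$ from (5), let $w=c_0-e^x$, and set $h\ell=w-\gamma\,w\circ g$. Then $V^*=w$. For $d\le1$ the function $V_{d,r}$ is convex, whereas $w$ is strictly concave, so the gap stays bounded away from zero.

Now let $r=0$ with $d$ arbitrary, and let $\Lambda=(\lambda_{jk})$. For every input sequence from $x_0=0$, iterating (3) gives
$$w(0)-V_j(0)\ge\gamma^N(w-P)(x_N),\qquad P=\sum_k(\Lambda^N)_{jk}V_k\le w .$$
For $N=\lceil1/h\rceil$, every point of $[-1/2,1/2]$ is reachable and $\gamma^N\ge c$. The gap is therefore at least $c$ times the uniform distance, on that interval, from $w$ to the polynomials of degree at most $d$. This proves necessity in Theorem 3.5(ii).

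## V. Conclusion

We determined the order of the gap that remains in the point-wise maximum approach when the number of functions is unlimited. For non-degenerate stochastic problems, neither more functions nor better weightings can compensate for constant multipliers or a quadratic basis. Quartic functions with affine multipliers are the smallest combination for which the gap always vanishes with the sampling period.

Two questions remain. One is the smallest number of functions that attains the rate (4). The other is whether multipliers that depend on the disturbance, and so avoid Jensen's inequality, can lower the threshold.

## Appendix A. Construction of the Certificates

### A. A Polynomial Substitute for the Sign Function

**Lemma A.1.** For each integer $r\ge1$ there is an odd, non-decreasing polynomial $\chi$ of degree at most $r$ such that $|\chi|\le1$ on $[-2,2]$ and $\chi(t)\ge\min\{1,rt\}/64$ on $[0,2]$. For $r=1$ it is $\chi(t)=t/4$.

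*Proof:* Let $k$ be the largest odd integer with $2k-1\le r$, so that $k\ge r/4$. With $T_k$ the Chebyshev polynomial, set
$$K(v)=\big(T_k(v)/v\big)^2,\qquad \chi(t)=\frac1{2k}\int_0^{t/2}K(v)\,dv .$$
Then $K$ is an even polynomial of degree $2k-2$, and $|T_k(v)|=|\sin(k\arcsin v)|$ on $[-1,1]$. Hence $K\le\min\{k^2,v^{-2}\}$ there, and $\int_0^1K\le2k$.

For $0\le v\le1/k$, the angle $k\arcsin v$ is at most a right angle, so $K(v)\ge k^2/4$. This gives $\chi(t)\ge\min\{1,kt/2\}/8$, which implies the claim. ∎

### B. Proof of Theorem 3.1

The case $r=\infty$ follows from $r=\lceil h^{-1/2}\rceil$, so let $r$ be finite. Put $\delta=1/\lceil h^{-1/2}\rceil$. For the deterministic claim, put $\delta=1/\lceil h^{-2/3}\rceil$ and $r=1$ instead. In both cases $|g(x,u,\xi)-x|\le C\delta$.

**The functions.** For $z\in\mathcal X$, let $w_z$ be the Taylor polynomial of $w$ at $z$ of degree $D-1$. With $y=x-z$ and $M=C_0W$, define
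$$P_z(x)=w_z(x)-M\sum_iy_i^D,\qquad \rho(x,z)=w(x)-P_z(x).$$
The derivative of $w_z$ with respect to $z$ telescopes, and so
$$\partial_{z_i}P_z(x)=\frac{\nabla^{D-1}\partial_iw(z)[y,\dots,y]}{(D-1)!}+MD\,y_i^{D-1}.\tag{6}$$
Since $\chi$ is odd and non-decreasing, $|\chi(y_i)|\le\chi(\|y\|)$, with equality for a largest coordinate. Moreover $\chi(y_i)y_i^{D-1}\ge0$. We can therefore fix $C_0$, depending only on $n$ and $D$, so large that
$$\rho\ge0,\qquad \sum_i\chi(y_i)\,\partial_{z_i}\rho\le-W\chi(\|y\|)\,\|y\|^{D-1}.\tag{7}$$
The function $\rho$ is $C^2$ on $\mathcal X\times\mathcal X$. Taylor's theorem and (6) give
$$\rho\le CW\|y\|^D,\qquad|\nabla_x\rho|\le CW\|y\|^{D-1},\qquad|\nabla^2_{(x,z)}\rho|\le CW\|y\|^{D-2}.\tag{8}$$

**The multipliers.** Index the functions by $z\in\delta\mathbb Z^n\cap\mathcal X$, and let $\mathbf e_i$ be the coordinate vectors. For each $i$ set
$$\lambda_{z,z\pm\delta\mathbf e_i}=\frac{1\pm\chi(y_i)}{2n}\quad\text{if }|z_i|<1,\qquad \lambda_{z,z-z_i\delta\mathbf e_i}=-\frac{z_i\chi(y_i)}n\quad\text{if }|z_i|=1.$$
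Give the remaining weight to $\lambda_{zz}$. These are polynomials of degree at most $r$ and are non-negative on $\mathcal X$. At every grid point, including those on the boundary,
$$\sum_{z'}\lambda_{zz'}(x)\,(z'-z)_i=\frac\delta n\,\chi(y_i).\tag{9}$$

**The drift.** Fix $x,u,z$. Let $x'=g(x,u,\xi)$, and draw $z'$ from $\lambda_{z\cdot}(x)$ independently of $\xi$. Expand $\rho$ to second order and use $\mathbb E[x'-x]=hf$ together with (7)–(9). This yields
$$\mathbb E\rho(x',z')-\rho(x,z)\le W\Big[-c\,\delta\|y\|^{D-1}\min\{1,r\|y\|\}+Ch\|y\|^{D-1}+C\delta^2(\|y\|+\delta)^{D-2}\Big].\tag{10}$$

In the stochastic case, $\sqrt h/2\le\delta\le\sqrt h$ and $\tau=h+\sqrt h/r$. Suppose that $\|y\|\ge A\sqrt\tau$ with $A\ge1$. Then $\|y\|\ge\delta$ and $\|y\|\min\{1,r\|y\|\}\ge A\sqrt h$. The bracket in (10) is at most $h\|y\|^{D-2}(C-cA)$, which is negative for a large constant $A$. For $\|y\|<A\sqrt\tau$, the bracket is at most $Ch\tau^{D/2-1}$.

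In the deterministic case, $D=2$ and $r=1$. Maximizing over $\|y\|$ bounds the bracket by $C(h^2/\delta+\delta^2)\le Ch^{4/3}$.

The left side of (10) is thus at most $h\omega$, where $\omega=CW\tau^{D/2-1}$ or $\omega=CWh^{1/3}$, respectively.

**Verification.** Set $V_z=P_z-\omega/\beta$. Since $w$ is a subsolution and $\rho\ge0$,
$$h\ell+\gamma\,\mathbb EV_{z'}(x')\ge w(x)-\mathbb E\rho(x',z')-\frac{\gamma\omega}\beta\ge w(x)-\rho(x,z)-h\omega-\frac{\gamma\omega}\beta=V_z(x).$$
This is (3). Choosing the grid point nearest to $x$ gives $V_{\rm PWM}\ge w-\omega/\beta-CW\delta^D$, and the last term is absorbed in the preceding one. ∎

## Appendix B. Lower Bound on the Gap

In this appendix $D=2\lfloor d/2\rfloor$, and constants may also depend on $a$ and $R$.

### A. Three Lemmas

The first lemma states that a polynomial below $w$ cannot touch it to high order.

**Lemma B.1.** Let $x_0\in B(\bar x,R)$, and let $\phi=w-V$ be non-negative on $B$, where $\deg V\le d$. Let $P$ be the degree-$d$ Taylor polynomial of $y\mapsto\phi(x_0+y)$. Then
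$$|\phi(x_0+y)-P(y)|\le C|y|^{d+1}\ \text{ for }|y|\le R,\qquad \|P(s\,\cdot)\|_{\rm c}\ge cs^D\ \text{ for }0<s\le1 .$$

*Proof:* The derivatives of $\phi$ of order $d+1$ are those of $w$, which gives the first bound. The Lagrange remainder gives
$$0\le\phi(x_0+Rv)\le P(Rv)-\frac{aR^{d+1}}{(d+1)!}.$$
If $d$ is odd, the same holds at $-Rv$, and adding the two inequalities cancels the terms of degree $d$. In either case, $P$ has a coefficient of degree at most $D$ with magnitude at least $c$. ∎

The second lemma is a uniform anti-concentration bound. Let $S_N=N^{-1/2}\sum_{t<N}\xi_t$.

**Lemma B.2.** There is $\eta\in(0,1)$ with the following property. Let $N\ge1$, let $|\sigma_0|\le L$ with least singular value at least $a$, and let $\mathbb E|Y-\sigma_0S_N|^2\le\eta$. Then every non-zero polynomial $Q$ of degree at most $d$ satisfies
$$\mathbb P\big(|Q(Y)|>\eta\|Q\|_{\rm c},\ |Y|<1/\eta\big)\ge3/4 .$$

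*Proof:* Otherwise there are counterexamples with $\eta_i\to0$ and $\|Q_i\|_{\rm c}=1$. Along a subsequence, $Q_i\to Q\ne0$, the matrices converge to an invertible matrix, and $N_i$ is either constant or tends to infinity. The vectors $Y_i$ then converge in law to a vector $Y$ with a density. This follows from the density of $\xi$ in the first case and from the central limit theorem in the second.

Hence $(Q_i(Y_i),Y_i)$ converges in law to $(Q(Y),Y)$, and $Q(Y)\ne0$ almost surely. The probabilities in question tend to one, a contradiction. ∎

The third lemma limits the information that polynomial multipliers carry. It uses two classical facts [18]. By the Fejér–Riesz theorem, a non-negative trigonometric polynomial of degree at most $r$ is the squared modulus of a complex one of degree at most $r$. By Bernstein's inequality, a trigonometric polynomial $q$ of degree at most $r$ satisfies $\sup|q'|\le r\sup|q|$.

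**Lemma B.3.** Let $\lambda_1,\dots,\lambda_J$ be polynomials of degree at most $r$ that are non-negative and sum to one on $[-1,1]^{n+m}$. For any $\zeta,\zeta'$ in this cube,
$$\Big(\sum_k\big(\sqrt{\lambda_k(\zeta)}-\sqrt{\lambda_k(\zeta')}\big)^2\Big)^{1/2}\le r\sum_i|\arccos\zeta_i-\arccos\zeta_i'|.$$

*Proof:* By the triangle inequality it suffices to vary one coordinate, which we write as $\cos\theta$. Factor $\lambda_k=|q_k(\theta)|^2$. The vector $q(\theta)\in\mathbb C^J$ has norm one. Applying Bernstein's inequality to its inner product with each fixed unit vector gives $|q'(\theta)|\le r$. The claim follows from $\big||q_k(\theta)|-|q_k(\theta')|\big|\le|q_k(\theta)-q_k(\theta')|$. ∎

### B. Proof of Theorem 3.3

Fix a $(d,r)$-certificate and put $G_j=w-V_j\ge0$. Subtracting (3) from the supersolution inequality gives
$$G_j(x)\ge\gamma\sum_k\lambda_{jk}(x,\pi(x))\,\mathbb E\,G_k\big(g(x,\pi(x),\xi)\big).\tag{11}$$

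**A contact point.** Let $b(x)=R^2-|x-\bar x|^2$, and let $\kappa\ge0$ be the infimum of $G_j(x)/b(x)$ over all $j$ and all $x$ with $b(x)>0$. The functions
$$\phi_j=G_j-\kappa b$$
are non-negative on $\mathcal X$. Since $d\ge2$, each equals $w$ minus a polynomial of degree at most $d$. A convergent minimizing subsequence provides $j_0$ and $x_0\in B(\bar x,R)$ with $\phi_{j_0}(x_0)=0$.

As $b\ge3R^2/4$ on $B(\bar x,R/2)$, it suffices to prove $\kappa\ge c\tau^{D/2-1}$.

Run the system from $x_0$ with $u_t=\pi(x_t)$. Starting from $j_0$, draw $j_{t+1}$ from $\lambda_{j_t\cdot}(x_t,u_t)$ using independent auxiliary randomness. For a constant $\theta\in(0,1/2]$ to be chosen, set
$$N=\lceil\theta\tau/h\rceil,\qquad s=\sqrt{Nh},\qquad\text{so that }\ \theta\tau\le s^2\le\theta+h .$$
We take $\theta$ and $h_1$ small enough that $s\le1$ and $\gamma^N\ge1-\beta s^2\ge1/2$. Iterating (11) gives
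$$\kappa b(x_0)=G_{j_0}(x_0)\ge\gamma^N\big(\mathbb E\phi_{j_N}(x_N)+\kappa\,\mathbb Eb(x_N)\big).$$
Each step changes $\mathbb Eb(x_t)$ by at most $Ch$, and $1-\gamma^N\le\beta s^2$. Therefore
$$\mathbb E\,\phi_{j_N}(x_N)\le C\kappa s^2.\tag{12}$$

**Each fixed index has a large error.** From (1), $\mathbb E|x_t-x_0|^2\le Cth$ for $t\le N$. Write $\zeta(x)=(x,\pi(x))$. For all $x\in\mathcal X$,
$$\sum_i|\arccos\zeta_i(x)-\arccos\zeta_i(x_0)|\le C|x-x_0|.\tag{13}$$
For the state coordinates this holds because $x_0$ is at distance at least $R$ from the boundary. For the input coordinates it follows from Assumption 3.2(c) on $B$, and from $|x-x_0|\ge R$ outside $B$.

In particular, $|\sigma(\zeta(x))-\sigma_0|\le C|x-x_0|$, where $\sigma_0=\sigma(\zeta(x_0))$. With $Y=(x_N-x_0)/s$, orthogonality of martingale increments gives
$$\mathbb E|Y-\sigma_0S_N|^2\le Cs^2 .$$
For small $s$, apply Lemma B.1 to $\phi_k$ and Lemma B.2 to $Q=P(s\,\cdot)$. With probability at least $3/4$,
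$$\phi_k(x_N)=|\phi_k(x_N)|\ge c\eta s^D-C(s/\eta)^{d+1}.$$
Since $d+1>D$, reducing $\theta$ and $h_1$ gives a constant $c_1>0$ such that
$$\mathbb P\big(\phi_k(x_N)\ge c_1s^D\big)\ge3/4\qquad\text{for every fixed }k.\tag{14}$$

**The index is nearly independent of the state.** Let $(\tilde\jmath_t)$ be a Markov chain that starts at $j_0$, has the frozen transition matrix $\lambda(\zeta(x_0))$, and is independent of the state trajectory. By independence, (14) also holds with $k=\tilde\jmath_N$.

Conditional on the state trajectory, we compare the laws of $(j_1,\dots,j_N)$ and $(\tilde\jmath_1,\dots,\tilde\jmath_N)$. They coincide if $r=0$ or $N=1$, and the latter case includes $r=\infty$.

In the remaining cases we use the Hellinger affinity $\sum_k\sqrt{p_kq_k}$ of two laws $p,q$, as in Le Cam's method [19, §2.4]. By Lemma B.3 and (13), corresponding rows of the transition matrices at time $t$ have affinity at least $1-\epsilon_t$, where $\epsilon_t=Cr^2|x_t-x_0|^2$. Summing successively over the indices at times $N,N-1,\dots,1$ shows that the two path laws have affinity at least
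$$\prod_{t<N}(1-\epsilon_t)_+\ge1-\sum_{t<N}\epsilon_t .$$
Their total variation distance is therefore at most $(2\sum_{t<N}\epsilon_t)^{1/2}$. Its expectation is at most
$$Cr\sqrt{hN(N-1)}\le Cr(N-1)\sqrt h .$$
Since $N\ge2$ and $\theta\le1/2$, we have $\tau>2h$, and hence $\tau\le2\sqrt h/r$. Thus $r(N-1)\sqrt h\le2\theta$. We reduce $\theta$ once more, so that the expected distance is at most $1/4$.

**Conclusion.** It follows that $\phi_{j_N}(x_N)\ge c_1s^D$ with probability at least $1/2$. Because every $\phi_k$ is non-negative, (12) gives
$$\kappa\ge cs^{D-2}\ge c\,(\theta\tau)^{D/2-1}.$$
None of the constants depends on the certificate. ∎

## Appendix C. Convergence at Fixed Degree

### A. Proof of Sufficiency in Theorem 3.5

We obtain smooth subsolutions by Krylov's method of shaking the coefficients [20]. Extend $f,\sigma,\ell$ to $x\in\mathbb R^n$ by projection onto $\mathcal X$. For $0<\epsilon\le1$, let $\tilde V$ be the bounded continuous solution on $\mathbb R^n$ of
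$$\tilde V(x)=\min_{u\in\mathcal U,\,|y|\le\epsilon}\Big\{h\ell(x+y,u)+\gamma\,\mathbb E\tilde V\big(x+hf(x+y,u)+\sqrt h\,\sigma(x+y,u)\xi\big)\Big\}.$$
Then $0\le\tilde V\le L/\beta$, and $\tilde V(\cdot-y)$ is a subsolution on $\mathcal X$ whenever $|y|\le\epsilon$. Convolving with a smooth probability density supported in this ball gives a subsolution $w$ with $\|w\|_{C^k}\le C_k\epsilon^{-k}$.

Set $K=3L+4L^2$, $\alpha=\min\{1,\beta/K\}$, and $\Phi(z)=(|z|^2+\epsilon^2)^{\alpha/2}$. Apply the same $u$ and $\xi$ to the original system at $x$ and to the shaken system at $\tilde x$. The difference $z=x-\tilde x$ and its successor $z'$ satisfy
$$\mathbb E|z'|^2+\epsilon^2\le(1+Kh)(|z|^2+\epsilon^2).$$
By concavity, $\gamma\,\mathbb E\Phi(z')\le(1-\beta h/2)\Phi(z)$. The two values of $\ell$ differ by at most $2L\Phi(z)$. Induction along value iteration, started from zero, therefore gives
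$$V^*(x)\le\tilde V(\tilde x)+(4L/\beta)\,\Phi(x-\tilde x).$$
Consequently $w\ge V^*-C\epsilon^\alpha$. Theorem 3.1 now yields
$$\Delta_{4,1}\le C\big(\epsilon^\alpha+\epsilon^{-5}h^{1/2}\big),\qquad\text{and}\qquad\Delta_{2,1}\le C\big(\epsilon^\alpha+\epsilon^{-3}h^{1/3}\big)\ \text{ if }\sigma=0 .$$
Choose $\epsilon$ to balance the two terms. Larger $d$ and $r$ can only reduce the gap. ∎

### B. Proof of Proposition 3.6

Write $\mathcal Q=\mathcal Q_{8p}$. We use two elementary facts.

First, $C\|q\|_{\rm c}\pm q\in\mathcal Q$ whenever $\deg q\le8p$. Indeed, for monomials $q_1,q_2$ of degree at most $4p$,
$$2(1\pm q_1q_2)=(q_1\pm q_2)^2+(1-q_1^2)+(1-q_2^2),$$
and each $1-q_i^2$ telescopes into squares multiplied by factors $1-\zeta_k^2$.

Second, a convex quadratic that is non-negative on $\mathcal U$ lies in $\mathcal Q_2$, by Lagrange duality.

Choose a subsolution $w\ge V^*-\varepsilon/3$ as in the preceding proof, with $W\ge1$ independent of $h$. Constants may now also depend on $W$ and $p$. Use the certificate of Appendix A with $r=1$ and $D=4$, or its deterministic version with $D=2$. In both cases $\delta^2/h\le1$ and $\delta/h\to\infty$.

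For a polynomial $P$ of degree at most $D$, put $\mathcal GP=(\gamma\,\mathbb EP(g)-P)/h$. In coefficient norm,
$$\mathcal GP=f^\top\nabla P+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2P)-\beta P+O\big(\sqrt h\,\|P\|_{\rm c}\big).$$
The explicit part of this expression is affine in $u$. The slack of (3), divided by $h$, is
$$S_z=\omega+\ell+\sum_{z'}\lambda_{zz'}\,\mathcal GP_{z'}+\frac1h\sum_{z'}\lambda_{zz'}(P_{z'}-P_z).$$
The last sum does not depend on $u$. Expanding it in $z'-z$ and using (9) gives
$$S_z=B_z(x,u)+\frac{\delta}{4nh}H_z(y),\qquad H_z=\sum_iy_i\,\partial_{z_i}P_z ,$$
where $B_z$ has degree at most $4p+1$ and bounded coefficients.

By (6), $H_z$ equals $MD\sum_iy_i^D$ plus a form of degree $D$ with coefficients bounded by a constant multiple of $W$. If $C_0$ is large enough, $H_z-\sum_iy_i^D$ is SOS. For $D=2$ this is immediate. For $D=4$ it follows from
$$y_i^4+y_j^4+y_k^4+y_l^4\pm4y_iy_jy_ky_l=2(y_iy_j\pm y_ky_l)^2+(y_i^2-y_j^2)^2+(y_k^2-y_l^2)^2 .$$

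Next write $B_z(x,u)=B_z(z,u)+\sum_iy_iq_i(x,u)$, where $\deg q_i\le4p$ and $\|q_i\|_{\rm c}\le C$. The polynomial $B_z(z,\cdot)=S_z(z,\cdot)$ is non-negative on $\mathcal U$ and is within $O(\sqrt h)$ of a convex quadratic. The two facts above give $B_z(z,u)+C\sqrt h\in\mathcal Q$.

For any $\eta>0$, both
$$y_iq_i+\frac\eta2q_i^2+\frac{y_i^2}{2\eta}\qquad\text{and}\qquad\frac\eta4-\frac{y_i^2}{2\eta}+\frac{y_i^4}{4\eta^3}$$
are squares, and $C-q_i^2\in\mathcal Q$. Hence $y_iq_i+C\eta+C_\eta y_i^D\in\mathcal Q$ for a constant $C_\eta$.

For small $h$ we have $\delta/(4nh)\ge C_\eta$ and $\sqrt h\le\eta$, so $S_z+C\eta\in\mathcal Q$ for every $z$. Lowering all the functions by $C\eta/\beta$ adds exactly $C\eta$ to each $S_z$. Choose $\eta$ so that this shift is at most $\varepsilon/3$. Then take $h$ small enough that the error in Theorem 3.1 is also at most $\varepsilon/3$. ∎
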